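\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newcommand{\mc}{\mathcal}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\Res}{\mathrm{Res}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Asynchronous semi-anonymous dynamics on sparse directed random networks over exponentially long times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study {\em asynchronous semi-anonymous dynamics} (ASD) on the directed labeled configuration model with $n$ nodes. At the rings of its Poisson clock, an agent draws a new state from a finite set, with a law that depends on the states of its out-neighbors. Ravazzi, Como, Garetto, Leonardi and Tarable approximated these processes by ordinary differential equations (ODE) for times $o(\log n)$, under moment and growth conditions on the degrees.

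We assume only that the node statistics converge and that the in-degrees are uniformly integrable. We prove that, with probability at least $1-\e^{-cn}$, the state frequencies satisfy the ODE {\em until time $\e^{cn}$}, up to a prescribed error on every window of prescribed length. The update rule is arbitrary: it may be deterministic and non-monotone. The degrees may be so heavy-tailed that the backward exploration of a node explodes in finite time. If the initial configuration is chosen after seeing the graph, the conclusion holds after a transient of bounded length. If it is fixed beforehand, and the corresponding ODE solution is unique and tends to an asymptotically stable equilibrium, that solution approximates the process uniformly on $[0,\e^{cn}]$. The exponential order of the horizon is optimal, and uniform integrability cannot be dropped. The constants are not explicit.
\end{abstract}

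\section{Introduction}

The spread of opinions, conventions and technologies is often modeled by agents who revise their state in response to their neighbors in a large network. One then replaces the network by a low-dimensional ODE and reads the long-run outcome from its stable equilibria. In a well-mixed population this is justified for exponentially long times \cite{BW}, because the state frequencies form a Markov chain and a finite-time approximation can be restarted at will. In a sparse network it cannot be restarted in this way. The configuration becomes correlated with the graph, and after a logarithmic time the nodes that influence a given agent generally cease to form a tree.

For this reason, results on general dynamics have concerned short times. Rossi, Como and Fagnani \cite{RCF} treated the synchronous linear threshold model. Ravazzi, Como, Garetto, Leonardi and Tarable \cite{RCGLT} introduced ASD and proved the ODE approximation for $t=o(\log n)$, on light-tailed block models and on certain truncated power laws. Local weak convergence gives finite-time limits for wide classes of processes \cite{LRW,GR}. For jump processes it requires a finite dissociability condition, verified in \cite{GR} for Galton--Watson trees with finite mean offspring. The dynamical cavity method \cite{MP} is also a finite-time description.

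Another stream of work reaches long times for particular models with a dual process. Exponential persistence is known for the threshold contact process on random digraphs \cite{CD,MV}, and the voter model has been followed up to its consensus time \cite{Cap}. For a nonlinear biased opinion model, Capannoli, Cruciani, Mimun and Quattropani \cite{CCMQ} found a metastable density at times $1\ll t\ll\log n$ and conjectured exponential survival.

In this paper we reach exponential times for every ASD, without using noise, monotonicity or contraction.

\subsection{Overview of main results}

Section \ref{sec:model} describes the model and our single assumption: convergence of the node statistics, with uniformly integrable in-degrees.

Section \ref{sec:main} contains the main results. Theorem \ref{thm:dec} states that after a bounded time, from any initial configuration, the out-neighbors of a random node have almost independent states, except with exponentially small probability. This restores the possibility of restarting. Theorem \ref{thm:main} deduces that the ODE holds approximately on all windows of fixed length during a time $\e^{cn}$. The constants do not depend on the update rule, and $cn$ agents may be controlled by an adversary. Under stability hypotheses on the ODE, Corollaries \ref{cor:track} and \ref{cor:stat} give uniform approximation and concentration of the stationary distributions. Proposition \ref{prop:opt} shows that the horizon and the degree condition are sharp.

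Section \ref{sec:ex} treats two examples and proves the exponential survival conjectured in \cite{CCMQ}.

The proof of Theorem \ref{thm:dec} is in Appendix \ref{app}. It borrows several ideas. First-moment entropy inequalities for colorings of random graphs go back to Bowen \cite{Bow} and Backhausz and Szegedy \cite{BS}. The backward tree representation appears in \cite{MSS,RCGLT}. We also use an elementary case of the revealment bound of Schramm and Steif \cite{SS}, and the Efron--Stein argument \cite{ES}. The main new step shows that asynchronous updating makes the entropy term in these inequalities vanish in the long run.

\subsection{General notation}

Let $\mc X$ be a finite set of states and $\mc P\subset\R^{\mc X}$ the simplex of probability vectors. We identify each state with a vertex of $\mc P$. We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|_1$ for the $\ell^1$ norm, $\|\cdot\|_2$ for the $L^2$ norm of a random vector, and $\wto$ for weak convergence in $L^2$. Entropy and relative entropy are denoted by $H$ and $D$. For $g\in\mc P$, the map $Q(g,\cdot):[0,1]\to\mc X$ is the quantile function of $g$ for a fixed order on $\mc X$, so that $Q(g,U)$ has law $g$ when $U$ is uniform.

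\section{Asynchronous semi-anonymous dynamics}\label{sec:model}

\subsection{Labeled configuration model}

Let $\mc A$ be a finite set of labels. The {\em class} of an edge is the pair formed by the labels of its tail and head. Each of the $n$ nodes $v$ has a deterministic {\em type} $\kappa_v$ in a countable set. A type $\kappa$ determines a label, a prescribed initial state $x^0(\kappa)$, the number $d_e(\kappa)$ of in-stubs of each class $e$, and a list of $k=k(\kappa)$ out-stubs of classes $e_1(\kappa),\dots,e_k(\kappa)$. It may carry further attributes. We put $d=\sum_e d_e$.

In each class the numbers of in-stubs and out-stubs agree. The graph $\mc G$ is obtained by matching them uniformly at random, independently over classes. The heads of the out-edges of $v$ are denoted by $v1,\dots,vk$. Let $p^{(n)}_\kappa$ be the fraction of nodes of type $\kappa$.

\begin{assumption}\label{ass}
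There is a probability distribution $p$ with $\sum_\kappa d(\kappa)p_\kappa<\infty$ such that
$$\sum_\kappa(1+d(\kappa))\,|p^{(n)}_\kappa-p_\kappa|\to0 .$$
\end{assumption}

Equivalently, $p^{(n)}\to p$ and the in-degrees are uniformly integrable. This holds for truncations of any fixed degree law with finite mean, whatever the correlation between in- and out-degrees. We write $\mc K$ for the support of $p$.

\subsection{Mathematical model}

\begin{definition}[ASD]
A {\em rule} is a family of maps $\Theta_\kappa:\mc X^{k(\kappa)}\to\mc P$. Nodes are activated by independent Poisson clocks of rate one. When $v$ is activated at time $t$, its state $Z_v(t)$ is drawn from $\Theta_{\kappa_v}(Z_{v1}(t^-),\dots,Z_{vk}(t^-))$.
\end{definition}

The rules of \cite{RCGLT} are those that depend only on the label of the node and on the number of out-neighbors with each label and state. We will not need this symmetry. As in \cite{RCGLT}, the rule does not read the current state of the node itself. We extend $\Theta_\kappa$ multilinearly to $(\R^{\mc X})^k$. Rules form a compact metrizable space under pointwise convergence.

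\begin{definition}[Scenario]
A {\em $c$-scenario} consists of a rule, an initial configuration, and a set of at most $cn$ controlled nodes with their strategies. When activated, a controlled node ignores the rule and takes a state given by a measurable function of the history. All these data may depend on $\mc G$. The scenario has {\em prescribed start} if $Z_v(0)=x^0(\kappa_v)$ for all $v$.
\end{definition}

The setting of \cite{RCGLT} is that of a fixed rule, prescribed start and no controlled nodes. Probabilities $\PP$ refer to the graph and the dynamics jointly.

\subsection{Ordinary differential equations of ASD}

For an edge class $e$ let $w_e(\kappa)=d_e(\kappa)$. For a label $a$ let $w_a(\kappa)$ be the indicator that $\kappa$ has label $a$. Let $\mc J$ be the set of classes and labels $j$ with $\sum_\kappa w_j(\kappa)p_\kappa>0$. By Assumption \ref{ass}, it contains $e_i(\kappa)$ for all $\kappa\in\mc K$ and $i\le k(\kappa)$. For $j\in\mc J$ and a configuration $z$, set
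$$q^j_\kappa=\frac{w_j(\kappa)p_\kappa}{\sum_{\kappa'}w_j(\kappa')p_{\kappa'}},\qquad
\zeta_j[z]=\frac{\sum_v w_j(\kappa_v)z_v}{\sum_v w_j(\kappa_v)},\qquad \zeta^{(n)}(t)=\zeta[Z(t)].$$
Thus $\zeta^{(n)}_a$ gives the state frequencies among nodes with label $a$, and $\zeta^{(n)}_e$ those among the heads of edges of class $e$. The ODE of \cite[Proposition 1]{RCGLT} is the following system on $\mc P^{\mc J}$:
\begin{equation}\label{eq:ode}
\dot\zeta=\phi(\zeta)-\zeta,\qquad \phi_j(\zeta)=\sum_{\kappa\in\mc K}q^j_\kappa\,\Theta_\kappa(\zeta_{e_1(\kappa)},\dots,\zeta_{e_k(\kappa)}).
\end{equation}
A prescribed start corresponds to the initial value $\zeta^0_j=\sum_\kappa q^j_\kappa x^0(\kappa)$.

\begin{remark}[Well-posedness]
The map $\phi$ is continuous from $\mc P^{\mc J}$ to itself, so solutions exist for all positive times. The label components solve linear equations driven by the edge components. Solutions are therefore unique if $\sum_\kappa k(\kappa)q^e_\kappa<\infty$ for every class $e\in\mc J$, since then $\phi_e$ is Lipschitz. For an initial value with positive entries, $\sum_\kappa\sqrt{k(\kappa)}\,q^e_\kappa<\infty$ suffices. Indeed $\zeta(t)\ge\e^{-t}\zeta(0)$, and by Pinsker's inequality for product measures the $\kappa$-th term is $O(\sqrt{k(\kappa)})$-Lipschitz away from the boundary. Our two theorems do not require uniqueness.
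\end{remark}

\section{ASD over labeled configuration model}\label{sec:main}

\subsection{Long-time bounds to ASD dynamics}

Equation \eqref{eq:ode} treats the out-neighbors of a node as independent samples. We measure the failure of this hypothesis in a configuration $z$ by
$$\Delta_n(z)=\sum_{\kappa\in\mc K}\Big\|\frac1n\sum_{v:\kappa_v=\kappa}\big(z_{v1}\otimes\dots\otimes z_{vk}-\zeta_{e_1(\kappa)}[z]\otimes\dots\otimes\zeta_{e_k(\kappa)}[z]\big)\Big\|_1\le2 .$$

\begin{theorem}[Decoupling Property]\label{thm:dec}
Under Assumption \ref{ass}, for every $\epsilon>0$ there are $T,c,n_0>0$ such that
$$\PP\big(\Delta_n(Z(t))>\epsilon\big)\le\e^{-cn}$$
for all $n\ge n_0$, all $c$-scenarios and all $t\ge T$. For $c$-scenarios with prescribed start, the bound holds for all $t\ge0$.
\end{theorem}

The proof is given in Appendix \ref{app}. Define the residual of the ODE on a window of length $S$ by
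$$\Res_S(t)=\sup_{0\le s\le S}\Big|\zeta^{(n)}(t+s)-\zeta^{(n)}(t)-\int_t^{t+s}\big(\phi(\zeta^{(n)}(r))-\zeta^{(n)}(r)\big)\dd r\Big| .$$

\begin{theorem}[Approximation over exponential times]\label{thm:main}
Under Assumption \ref{ass}, for all $\epsilon,S>0$ there are $T,c,n_0>0$ such that
$$\PP\Big(\sup_{t_0\le t\le t_0+\e^{cn}}\Res_S(t)>\epsilon\Big)\le\e^{-cn}$$
for all $n\ge n_0$, all $c$-scenarios and all $t_0\ge T$. For $c$-scenarios with prescribed start, the bound holds for all $t_0\ge0$.
\end{theorem}

\begin{proof}
Let $M_v$ be the martingale part of $Z_v$. For an uncontrolled node,
\begin{equation}\label{eq:M}
M_v(t)=Z_v(t)-Z_v(0)-\int_0^t\big(\Theta_{\kappa_v}(Z_{v1}(r),\dots,Z_{vk}(r))-Z_v(r)\big)\dd r .
\end{equation}
Fix the graph and vectors $\lambda_v$ with $|\lambda_v|\le C$. The martingale $\frac1n\sum_v\lambda_v\cdot M_v$ has jumps of size at most $2C/n$, at total rate at most $n$. The exponential martingale inequality (see \cite{DN}) gives
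\begin{equation}\label{eq:mart}
\PP\Big(\sup_{s\le S}\Big|\frac1n\sum_v\lambda_v\cdot\big(M_v(t+s)-M_v(t)\big)\Big|>\beta\ \Big|\ \mc G\Big)\le2\e^{-c'n},\qquad c'=c'(C,S,\beta)>0 .
\end{equation}

Let $z_\kappa(t)$ be the average state of the nodes of type $\kappa$. Then $\zeta^{(n)}_j$ is a mixture of the $z_\kappa$, whose weights converge to $q^j$ in $\ell^1$. Hence there is a finite set $\mc K'\subset\mc K$ such that, for large $n$, replacing the weights in this mixture and in $\phi_j$ by $q^j\mathbf 1_{\mc K'}$ changes $\Res_{S+1}$ by at most $\epsilon/4$. For $\kappa\in\mc K'$, the drift of $z_\kappa$ differs from $\Theta_\kappa(\zeta^{(n)}_{e_1},\dots,\zeta^{(n)}_{e_k})-z_\kappa$ by at most $(\Delta_n(Z)+2c)/p^{(n)}_\kappa$.

Apply Theorem \ref{thm:dec} with accuracy $\beta$, obtaining $T$ and an exponent $c_1$. Let $t\ge T$, or $t\ge0$ for a prescribed start. By Fubini's theorem and Markov's inequality, the set of $r\in[t,t+S+1]$ with $\Delta_n(Z(r))>\beta$ has measure at most $\beta$, except with probability $(S+1)\beta^{-1}\e^{-c_1n}$. In that case $\int_t^{t+S+1}\Delta_n(Z(r))\dd r\le(S+3)\beta$. Taking $\beta$ and $c$ small and using \eqref{eq:mart}, we obtain $\PP(\Res_{S+1}(t)>\epsilon/2)\le\e^{-c_2n}$ for large $n$, with $c_2>0$.

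Finally, $\Res_S(t')\le2\Res_{S+1}(t)$ for $t'\in[t,t+1]$. Decrease $c$ below $c_2/3$ and take a union bound over $t=t_0,t_0+1,\dots$.
\end{proof}

\subsection{Asymptotic behavior}

We call an equilibrium $\zeta^\star$ of \eqref{eq:ode} {\em asymptotically stable} if solutions starting close to it stay close to it, and all solutions starting in some neighborhood converge to it uniformly. When solutions are unique, this is the usual notion.

\begin{corollary}\label{cor:track}
Let Assumption \ref{ass} hold and fix a rule. Suppose that \eqref{eq:ode} has a unique solution $\zeta$ with $\zeta(0)=\zeta^0$, and that it converges to an asymptotically stable equilibrium $\zeta^\star$. For every $\eta>0$ there is $c>0$ such that, for large $n$ and every $c$-scenario with this rule and prescribed start,
$$\PP\Big(\sup_{0\le t\le\e^{cn}}|\zeta^{(n)}(t)-\zeta(t)|>\eta\Big)\le\e^{-cn}.$$
If only uniqueness is assumed, the same holds with the supremum restricted to any fixed bounded interval.
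\end{corollary}

\begin{proof}
By the Arzel\`a--Ascoli theorem, paths on $[0,S]$ whose residuals tend to zero have a subsequence converging uniformly to a solution. So a path with small enough residual is as close as we wish to some solution. If it also starts close enough to $\zeta^0$, it is close to $\zeta$. With Theorem \ref{thm:main}, this proves the last assertion.

We now iterate, as is done for well-mixed populations in \cite{BW}. Choose $r\le\eta/8$ and $S$ so that solutions starting within $2r$ of $\zeta^\star$ stay within $\eta/4$ of it and are within $r/2$ of it at time $S$, and so that $|\zeta(t)-\zeta^\star|\le r/2$ for $t\ge S$. By Theorem \ref{thm:main}, except with probability $\e^{-cn}$, the path $\zeta^{(n)}$ is within $r/2$ of $\zeta$ on $[0,S]$, and within $r/2$ of some solution on each window $[iS,(i+1)S]$ with $iS\le\e^{cn}$. By induction, $|\zeta^{(n)}(iS)-\zeta^\star|\le r$ for these $i\ge1$. On the corresponding windows, $|\zeta^{(n)}-\zeta|\le r+\eta/4\le\eta$.
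\end{proof}

\begin{corollary}\label{cor:stat}
Let Assumption \ref{ass} hold, fix a rule, and let no node be controlled. Suppose that all solutions of \eqref{eq:ode} converge uniformly to one point $\zeta^\star$. For every $\eta>0$ there are $T,c>0$ such that, for large $n$, every initial configuration and every $t\ge T$,
$$\PP\big(|\zeta^{(n)}(t)-\zeta^\star|>\eta\big)\le\e^{-cn}.$$
The same bound holds if, given $\mc G$, the configuration is drawn from any stationary distribution of the ASD.
\end{corollary}

\begin{proof}
Choose $S$ so that all solutions are within $\eta/2$ of $\zeta^\star$ at time $S$. Apply Theorem \ref{thm:main} and the compactness argument above to the window $[t-S,t]$. The initial configuration may depend on $\mc G$, so we may average it over a stationary distribution.
\end{proof}

\begin{remark}[Relation to Corollaries 1 and 2 in \cite{RCGLT}]
The power-law result of \cite{RCGLT} holds for $t=o(\log n)$. It assumes that the out-degree law at the head of a random edge is $O(k^{-\beta})$ with $\beta>2$, and imposes polynomial bounds on the maximal out-degree and on the second moment of the in-degree. The results above go further in three directions.
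\begin{enumerate}
\item The horizon is exponential, the estimate is uniform in time, and the failure probability is exponentially small.
\item The degree conditions reduce to Assumption \ref{ass}. This admits $1<\beta<2$, where the continuous-time branching process used in \cite{RCGLT} explodes. An example is given by equal in- and out-degrees with a power law of exponent between $2$ and $3$.
\item The initial configuration may depend on the graph. This is what is needed to exchange the limits in $t$ and $n$ in the manner of \cite{BLB}, as suggested in a remark of \cite{RCGLT}. Corollary \ref{cor:stat} carries this out in the globally attracting case.
\end{enumerate}
Two features of \cite{RCGLT} are not superseded. Its bounds are explicit, while our constants come from compactness. Also, its polynomial rates allow comparison with a single, possibly unstable, solution at diverging times $t=o(\log n)$. Without stability, we make this comparison only on bounded windows.
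\end{remark}

\subsection{Sharpness}

\begin{proposition}\label{prop:opt}
Consider one label, two states, no controlled nodes, and the rule that picks a state uniformly, so that $\phi\equiv(1/2,1/2)$. Suppose that a set $B$ of nodes receives a fraction at least $\delta$ of the edges. If $\e^{-S}+2\epsilon<\delta/2$, then for every initial configuration and every $t_0\ge0$,
$$\PP\Big(\sup_{t_0\le t\le t_0+n4^{|B|}}\Res_S(t)>\epsilon\Big)\ge1-\e^{-n}.$$
\end{proposition}

\begin{proof}
Let $z(t)$ be the fraction of edges pointing to the first state. If $\Res_S(t)\le\epsilon$, variation of constants gives $|z(t+S)-1/2|\le\e^{-S}+2\epsilon<\delta/2$. In a unit interval, all nodes of $B$ are activated and end in a given common state with probability at least $4^{-|B|}$, independently of the past and of the other nodes. Whatever the other nodes do, one of the two common states gives $|z-1/2|\ge\delta/2$. Repeat this on $n4^{|B|}$ consecutive intervals, starting at $t_0+S$.
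\end{proof}

Taking all nodes in $B$ shows that the horizon in Theorem \ref{thm:main} cannot be superexponential. Suppose next that the mean degree is bounded but the in-degrees are not uniformly integrable. Along a subsequence, $o(n)$ nodes then receive a fixed fraction of the edges, and the approximation fails within time $\e^{o(n)}$. So, for convergent statistics with bounded mean degree, uniform integrability is necessary and sufficient for the node and edge frequencies of every ASD to obey Theorem \ref{thm:main}.

\section{Examples of ASD dynamics}\label{sec:ex}

\subsection{Binary response with coordinating and anti-coordinating agents}

Let all in- and out-degrees equal an odd number $k\ge3$. A fraction $\alpha$ of the nodes, designated before the wiring, adopt the majority state of their out-neighbors. The others adopt the minority state. The rule is deterministic, and it is non-monotone for $\alpha<1$. The analysis of its ODE in \cite{RCGLT} gives the threshold
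$$\alpha_{\rm th}=\frac12\Big(1+\frac{2^{k-1}}{k\binom{k-1}{(k-1)/2}}\Big).$$
For $\alpha\le\alpha_{\rm th}$ the density $1/2$ attracts all solutions. By Corollary \ref{cor:stat}, the network approaches it in bounded time from any configuration, and all stationary distributions concentrate there. For $\alpha>\alpha_{\rm th}$ two stable equilibria attract $[0,1/2)$ and $(1/2,1]$. By Corollary \ref{cor:track}, a prescribed start with limiting density other than $1/2$ selects one of them for an exponentially long time.

\subsection{Opinion dynamics with competing biases}

In the model of \cite{CCMQ} there is one label, and all nodes start red. An activated node samples two out-neighbors with replacement. Each red observation is independently misread as blue with probability $\alpha$. The node turns blue if both observations are blue, and red otherwise. Let $\varrho_n=\sum_v(d_v/k_v)/\sum_vd_v$, where $d_v$ and $k_v$ are the in- and out-degree of $v$.

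\begin{corollary}\label{cor:ccmq}
Suppose that all out-degrees are positive, the in-degrees are uniformly integrable, $\varrho_n\to\varrho$, and $\alpha^2<(1-\varrho)(1-\alpha)^2$. There is $c>0$ such that, for large $n$, red survives until time $\e^{cn}$ with probability at least $1-\e^{-cn}$.
\end{corollary}

\begin{proof}
Otherwise the bound fails along a subsequence with $c=c_n\to0$. The mean degree is bounded, so the degree laws are tight, and Assumption \ref{ass} holds along a further subsequence. The ODE for the fraction $z$ of edges pointing to blue nodes is
$$\dot z=\varrho\big(\alpha^2+(1-\alpha^2)z\big)+(1-\varrho)\big(\alpha+(1-\alpha)z\big)^2-z=(1-\varrho)(1-\alpha)^2(1-z)(z^\star-z),$$
where $z^\star=\alpha^2/((1-\varrho)(1-\alpha)^2)<1$. The solution from $0$ stays in $[0,z^\star]$ and converges to the asymptotically stable point $z^\star$. The node frequency solves a stable linear equation driven by $z$. Corollary \ref{cor:track} with $\eta<1-z^\star$ gives a contradiction.
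\end{proof}

The condition on $\alpha$ is the subcriticality condition of \cite{CCMQ}. Corollary \ref{cor:ccmq} therefore proves the exponential survival asserted in their Conjecture 5, under weaker degree assumptions. We do not address the other assertions of that conjecture.

\section{Conclusions}

On directed labeled configuration models with convergent statistics and uniformly integrable in-degrees, every ASD follows its mean-field ODE, window by window, for an exponentially long time. In particular, the asymptotically stable equilibria of the ODE describe long-lived states of the network. Explicit bounds on the transient $T$ and on the exponent $c$ remain open. Our argument does not cover undirected networks, or rules that read the agent's own state.

\appendix
\section{Decoupling property: Proof of Theorem \ref{thm:dec}}\label{app}

We argue by contradiction. Section \ref{a:ent} bounds the dependence between out-neighbors by the entropy of a node given its descendants. Section \ref{a:red} turns a failure of the theorem into a solution of a deterministic equation on a marked tree. Section \ref{a:comp} defines the complexity of such a solution, and shows that it stays small once it is small. Section \ref{a:async} shows that it does become small.

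Assumption \ref{ass} is in force throughout. We fix finite sets $\mc K_R\uparrow\mc K$. The symbol $\rho$ denotes a continuous nondecreasing function with $\rho(0)=0$. It depends only on $p$ and $\mc X$, and may change from line to line.

\subsection{Marked trees}

A {\em marked tree} $\omega$ has words as nodes and the empty word $o$ as root. A node $u$ has a type $\kappa_u$, children $u1,\dots,uk(\kappa_u)$, and a mark in a compact metric space. We use the topology of local convergence. We write $\omega_u$ for the subtree rooted at $u$, and $g_u=g(\omega_u)$ for a function $g$ of the tree.

A law $\mu$ on marked trees is {\em regular} if it has two properties. First, the types form the branching process in which the root has law $p$ and a child along an edge of class $e$ has law $q^e$. Second,
\begin{equation}\label{eq:mtp}
\EE\sum_{i\le k(\kappa_o)}\psi_i\le\EE[d(\kappa_o)\psi]\qquad\text{for all measurable }\psi\ge0 .
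\end{equation}
It suffices to check \eqref{eq:mtp} for bounded continuous $\psi$, so regular laws form a weakly compact set. By \eqref{eq:mtp}, a property that holds almost surely at the root holds almost surely at all nodes. Likewise, convergence in probability at the root implies it at every node.

Let $\mu^e$ be the law with density proportional to $d_e(\kappa_o)$ with respect to $\mu$. For a $\sigma$-field $\mc F$ on marked trees, define
$$I(\mc F)=\sum_{\kappa\in\mc K}p_\kappa\,D\Big(\mathrm{Law}(\omega_1,\dots,\omega_k\mid\kappa_o=\kappa)\ \Big\|\ \bigotimes_{i\le k}\mu^{e_i(\kappa)}\Big),$$
where both measures are restricted to $\mc F^{\otimes k}$. We write $I(\mu)$ when $\mc F$ is the Borel field. By standard properties of relative entropy, $I(\mc F)$ is monotone and continuous along increasing sequences of fields, and $I(\mu)$ is lower semicontinuous on regular laws.

For a $\mc P$-valued function $g$, put $\Theta(g)=\Theta_{\kappa_o}(g_1,\dots,g_k)$ and
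$$\Delta(g)=\sum_{\kappa\in\mc K}p_\kappa\Big\|\EE[g_1\otimes\dots\otimes g_k\mid\kappa_o=\kappa]-\bigotimes_{i\le k}\int g\dd\mu^{e_i(\kappa)}\Big\|_1 .$$
Then
\begin{equation}\label{eq:Delta}
\Delta(g)\le\sqrt{2I(\mc F)}\ \text{ if $g$ is $\mc F$-measurable},\qquad|\Delta(g)-\Delta(g')|\le\rho(\|g-g'\|_2).
\end{equation}
The first bound follows from the inequalities of Pinsker and Jensen. For the second, restrict the sum to $\mc K_R$ and use \eqref{eq:mtp} and the integrability of $d$.

\begin{lemma}[Weak limits of products]\label{lem:weak}
Let $\mu$ be regular with $I(\mu)<\infty$. Let $A$ be a finite set of words, none a prefix of another, and let $\psi$ be bounded and vanish unless all words of $A$ are nodes. If the real functions $\psi^{j,u}$ are uniformly bounded and $\psi^{j,u_0}\wto0$ as $j\to\infty$ for some $u_0\in A$, then
$$\EE\Big[\psi\prod_{u\in A}\psi^{j,u}(\omega_u)\Big]\to0 .$$
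In particular, if $g^j\wto g$ are $\mc P$-valued, then $\Theta(g^j)\wto\Theta(g)$ and $\Delta(g^j)\to\Delta(g)$.
\end{lemma}

\begin{proof}
Given the root type, the law of $(\omega_1,\dots,\omega_k)$ is absolutely continuous with respect to $\mu^{\otimes k}$. By induction on the length of the longest word in $A$, the image of $\psi\mu$ under $\omega\mapsto(\omega_u)_{u\in A}$ has a density in $L^1(\mu^{\otimes A})$. Approximate this density by finite sums of products of bounded functions, for which the claim is immediate. The last assertion follows by telescoping, for each root type.
\end{proof}

\subsection{An entropy inequality}\label{a:ent}

Suppose that the mark of each node $u$ includes a {\em noise} $U_u\in[0,1]^{\N}$. A {\em coloring} is a measurable function $\xi$ of the tree with countably many values and finite entropy. Let $\mc F^\xi$ be generated by the types, noises and colors $\xi_u$ of all nodes. Let $\mc F^\xi_-$ be defined in the same way, but without the color of the root. Set
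$$h(\xi)=H(\xi\mid\mc F^\xi_-).$$

We approximate these fields by finite ones. Code the colors by positive integers, and let $\gamma_u$ consist of the first $R$ binary digits of the first $R$ coordinates of $U_u$. The {\em view} $\xi^{[R]}$ concerns the nodes $u$ of depth at most $R$ whose strict ancestors all have types in $\mc K_R$. For each of them it records $\gamma_u$, $\min(\xi_u,R)$, and the type, replaced by a symbol $*$ if it is outside $\mc K_R$. The view $\xi^{[R]}_-$ omits the root color. Views take finitely many values, and their fields increase to $\mc F^\xi$ and $\mc F^\xi_-$. Since $H(\xi)<\infty$,
\begin{equation}\label{eq:view}
H(\xi\mid\xi^{[R]}_-)\downarrow h(\xi).
\end{equation}

In a marked graph, the {\em unfolding} $\omega^v$ is the marked tree of directed paths starting at $v$. The {\em empirical law} is $\frac1n\sum_v\delta_{\omega^v}$. The {\em reference law} is that of the configuration model with independent uniform noise.

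\begin{lemma}\label{lem:ent}
Along a sequence of values of $n$, draw a graph with noise. Suppose that, for each $R$, the joint law of the graph and of the first $R$ noise coordinates of all nodes has density at most $\e^{o(n)}$ with respect to the reference law. Then the following hold almost surely.
\begin{enumerate}
\item[(i)] For each $R$, only $o(n)$ unfoldings visit a node twice within depth $R$.
\item[(ii)] For every choice of further marks, the empirical laws are tight. Each limit is regular, its noises are independent and uniform given the types, and
\begin{equation}\label{eq:ent}
I(\mc F^\xi)\le h(\xi)\qquad\text{for every coloring }\xi .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We use countably many events, each involving finitely many noise coordinates and having exponentially small reference probability. By the density bound and the Borel--Cantelli lemma, each occurs for only finitely many $n$.

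{\em Local structure.} Fix a pattern of types and rounded noises of depth $R$. Count the nodes whose unfolding shows this pattern on distinct nodes. Exposing the finitely many stubs involved shows that the expected fraction converges to the probability of the pattern in the branching process with independent noise. The pattern contains finitely many types, so its in-degrees are bounded. Hence exchanging the heads of two edges, or changing one noise, alters the count by $O(1)$. There are $O(n)$ edges, so Azuma's inequality gives exponential concentration. The limiting probabilities sum to one. This proves (i), tightness, and the assertion on types and noise. On the graph \eqref{eq:mtp} is an equality. It passes to the limit as an inequality, by Fatou's lemma and Assumption \ref{ass}.

{\em First moment.} Fix $R$, the noise, and a finite color set $\mc C$. For a map $\xi$ from the nodes to $\mc C$, put
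$$\Sigma_v=(\kappa_v,\gamma_v,\xi_{v1},\dots,\xi_{vk})\ \text{ if }\kappa_v\in\mc K_R,\qquad\Sigma_v=(*,\gamma_v)\ \text{ otherwise}.$$
Let $P$ be the law of $(\Sigma_v,\xi_v)$ for a uniform node $v$. Let $P_{\kappa,\gamma}$ be the conditional law of $(\xi_{v1},\dots,\xi_{vk})$ given $(\kappa_v,\gamma_v)=(\kappa,\gamma)$, and let $\nu_e$ be the color distribution of the in-stubs of class $e$. We claim that, except with probability $n^{O(1)}\e^{-\delta n}$, every $\xi$ satisfies
\begin{equation}\label{eq:star}
\sum_{\kappa\in\mc K_R,\,\gamma}P(\kappa,\gamma)\,D\Big(P_{\kappa,\gamma}\ \Big\|\ \bigotimes_i\nu_{e_i(\kappa)}\Big)\le H_P(\xi\mid\Sigma)+\delta .
\end{equation}
There are polynomially many possible values of $(P,\nu)$. Fix one that violates \eqref{eq:star}. The number of compatible arrays $(\Sigma_v)_v$ is at most $\exp(n\sum P(\kappa,\gamma)H(P_{\kappa,\gamma}))$. For each array, the number of compatible maps $\xi$ is at most $\exp(nH_P(\xi\mid\Sigma))$.

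Given $\xi$, the colors seen by the $l$ out-stubs of class $e$ are independent samples from $\nu_e$, conditioned to have empirical distribution $\nu_e$. The conditioning event has probability at least $(l+1)^{-|\mc C|}$. So the wiring produces the given array with probability at most
$$n^{O(1)}\exp\Big(-n\sum P(\kappa,\gamma)\big[H(P_{\kappa,\gamma})+D(P_{\kappa,\gamma}\,\|\otimes_i\nu_{e_i(\kappa)})\big]\Big).$$
Multiplying the three bounds proves the claim.

{\em Passage to the limit.} Let $\mu$ be a limit law, and let $\xi$ be a finite-valued function of the tree that is continuous $\mu$-almost everywhere. Color $v$ with $\xi(\omega^v)$. Then $P$ and $\nu$ converge, by \eqref{eq:mtp} and Assumption \ref{ass}. The left side of \eqref{eq:star} is lower semicontinuous and the right side is continuous, so \eqref{eq:star} holds under $\mu$ with $\delta=0$. Every finite-valued measurable function is a limit in probability of such functions, and so satisfies it too.

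Finally, let $\xi$ be any coloring and apply this to $\xi^{[R]}$. The corresponding $\Sigma$ determines $\xi^{[R]}_-$, so the right side is at most $H(\xi\mid\xi_-^{[R]})$. By convexity, dropping the conditioning on $\gamma$ can only decrease the left side, and the resulting quantity increases to $I(\mc F^\xi)$ as $R\to\infty$. Now \eqref{eq:view} gives \eqref{eq:ent}.
\end{proof}

\subsection{Reduction to a deterministic equation}\label{a:red}

Fix a regular law and a rule. A {\em solution} on an interval is a family $m(t)$ of $\mc P$-valued functions of the tree such that, almost surely, for all $s\le t$ in the interval,
\begin{equation}\label{eq:sol}
m(t)-m(s)=\int_s^t\big(\Theta(m(r))-m(r)\big)\dd r .
\end{equation}
Let $\mathfrak M$ be the compact space of regular laws whose marks are $2$-Lipschitz paths from $\R$ to $\mc P$. Under such a law, $m$ denotes the mark of the root. We adjoin independent uniform noise, on which colorings may depend. Solutions, and the functions denoted by $g$ below, do not depend on the noise.

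\begin{lemma}\label{lem:red}
Suppose that, along a subsequence, there are $c_n\to0$, $t_n\to T<\infty$ and $c_n$-scenarios with $\PP(\Delta_n(Z(t_n))>\epsilon)\ge\e^{-c_nn}$. Then:
\begin{enumerate}
\item[(a)] these scenarios do not all have prescribed start;
\item[(b)] there are $\mu\in\mathfrak M$ and a rule such that $m$ is a solution on $[0,T]$, inequality \eqref{eq:ent} holds, $I(\mu)\le\log|\mc X|$, and $\Delta(m(T))\ge\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Conditioned runs.} Split the noise coordinates into infinite blocks $U^0,U^1,\dots$. For $j\ge1$, block $U^j$ drives a run $Z^j$ of the scenario. It supplies each node with its clock, and with one uniform variable per activation, used through $Q$.

Condition the graph on the event that $\PP(\Delta_n(Z(t_n))>\epsilon\mid\mc G)\ge\frac12\e^{-c_nn}$. This event has probability at least $\frac12\e^{-c_nn}$. Given the graph, draw the blocks independently, with $U^j$ conditioned on $\Delta_n(Z^j(t_n))>\epsilon$ for $j\ge1$, and with $U^0$ unconditioned. Lemma \ref{lem:ent} applies.

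Two more properties hold almost surely. First, let $M^j_v$ be given by \eqref{eq:M} in run $j$. For $i\ne j$ and rational $t$,
\begin{equation}\label{eq:orth}
\frac1n\sum_vM^i_v(t)\cdot M^j_v(t)\to0 .
\end{equation}
Indeed, $|M^i_v(t)|\le2+2t$, and controlled nodes contribute $o(1)$. Under the reference law we condition on the graph and on run $i$ and apply \eqref{eq:mart}. The exponential bound survives the change of measure. Second, consider a countable convergence-determining family of bounded continuous local functions, each supported on finitely many type patterns. By bounded differences, the empirical average of each differs by $o(1)$ from its expectation over $U^0$.

Fix a realization with these properties. Mark each node also with its initial state and its sequence of successive states in every run. Pass to a subsequence along which the rules and the empirical laws converge. By Lemma \ref{lem:ent}(i) and the second property, in the limit the variables $U^0_u$ are independent uniform noise, independent of the other marks.

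{\em Entropy.} In the limit, almost surely no two clocks ring together, no clock rings at a given time, and no uniform variable falls on a threshold of $Q$. At such trees, a violation of the rule by the root before time $T$ persists under small changes of the tree and of the rule. Only $c_nn$ nodes are controlled, so in the limit every run obeys the rule on $[0,T]$ almost surely. Continuity also gives $\Delta(Z^j(T))\ge\epsilon$.

Let $\xi^J$ record the initial state of the root and the finite words of states it takes up to time $T$ in runs $1,\dots,J$. The lengths are Poisson, so $\xi^J$ is a coloring. It is determined by $\mc F_-^{\xi^J}$ and the initial state, which is common to all runs. Hence $h(\xi^J)\le\log|\mc X|$ for every $J$. For a prescribed start $h(\xi^J)=0$, and \eqref{eq:ent} and \eqref{eq:Delta} give $\Delta(Z^1(T))=0$. This contradiction proves (a).

In general, discard the states taken after time $T$. Letting $J\to\infty$ in \eqref{eq:ent} shows that the remaining marked tree has $I\le\log|\mc X|$. So Lemma \ref{lem:weak} applies to it.

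{\em Weak limit of the runs.} By \eqref{eq:orth} and $L^2$-continuity in $t$, the bounded functions $M^j(t)$, $j\ge1$, are orthogonal for each $t\le T$. Thus $M^j(t)\wto0$. The paths $Z^j-M^j$ are $2$-Lipschitz. Along a subsequence, therefore, $Z^j(t)\wto m(t)$ for all $t\in[0,T]$, where $m$ is $\mc P$-valued, has a $2$-Lipschitz version, and does not depend on $U^0$. By Lemma \ref{lem:weak} and \eqref{eq:M}, $m$ is a solution and $\Delta(m(T))\ge\epsilon$.

Extend $m$ by constants outside $[0,T]$, and let $\mu$ be the law of the tree with marks $m_u$. It is regular, and $I(\mu)\le\log|\mc X|$ by monotonicity. Use $U^0$ as its noise. Removing the other blocks from $\mc F^\xi$ and $\mc F_-^\xi$ can only decrease $I(\mc F^\xi)$ and increase $h(\xi)$. So \eqref{eq:ent} holds for $\mu$.
\end{proof}

\subsection{Complexity of a solution}\label{a:comp}

For $\mu\in\mathfrak M$, define the {\em complexity} of a $\mc P$-valued function $g$ by
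$$W(g)=W_\mu(g)=\inf_\xi\big\{h(\xi)+\|g-\EE[g\mid\mc F^\xi]\|_2\big\},$$
the infimum being over colorings. It is $1$-Lipschitz in $L^2$. By \eqref{eq:Delta},
\begin{equation}\label{eq:DW}
\Delta(g)\le\rho(W(g))\qquad\text{whenever \eqref{eq:ent} holds.}
\end{equation}

\begin{lemma}\label{lem:usc}
The map $\mu\mapsto W_\mu(m(0))$ is upper semicontinuous on $\mathfrak M$.
\end{lemma}

\begin{proof}
Let $W_\mu(m(0))<\beta$. By \eqref{eq:view} and martingale convergence, there are $R$, a coloring $\xi$ with values in $\{1,\dots,R\}$, and a function $F$ such that
$$H(\xi\mid\xi_-^{[R]})+\|m(0)-F(\xi^{[R]})\|_2<\beta .$$
By \eqref{eq:mtp}, the inequality survives a sufficiently close approximation of $\xi$ in probability. We may thus take $\xi$ continuous almost everywhere. The left side is then continuous at $\mu$ as a function of the law, and it bounds $W(m(0))$ under every law.
\end{proof}

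The {\em sample} of $g$ is the coloring $x=Q(g,V)$, where $V$ is the first noise coordinate of the root. If $V$ is $\mc F$-measurable, then
\begin{equation}\label{eq:sample}
H(x\mid\mc F)\le\rho\big(\|g-\EE[g\mid\mc F]\|_2\big).
\end{equation}
To see this, let $g'=\EE[g\mid\mc F]$ and $r=\|g-g'\|_2$. If $x\ne Q(g',V)$, then either $\|g-g'\|_1>\sqrt r$, or $V$ is within $\sqrt r$ of a threshold of $Q(g,\cdot)$. Since $V$ is independent of $g$, this has probability at most $|\mc X|(r+2\sqrt r)$. Fano's inequality gives \eqref{eq:sample}.

\subsubsection*{Truncated backward exploration}

Fix $R$, and call a node a {\em hub} if its type is outside $\mc K_R$. Let $m$ be any solution on $[s,t]$. Give all words independent exponential variables $\tau_u$ of mean one, and put $t_o=t$ and $t_{ui}=t_u-\tau_u$. Starting from the root, treat each visited node $u$ as follows.
\begin{enumerate}
\item If $u$ is a hub, it is a {\em hub leaf}, with value $m_u(t_u)$.
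\item Otherwise, if $t_u-\tau_u<s$, it is an {\em ordinary leaf}, with value $g_u$.
\item Otherwise it is {\em expanded}: its children are visited, and its value is $\Theta_{\kappa_u}$ applied to their values.
\end{enumerate}
Expanded nodes have bounded out-degree, so the exploration is almost surely finite. Let $A$ be the set of ordinary leaves and $f_{s,t}(g)$ the value of the root. This value is multilinear in the values of the leaves. Put $\Psi_{s,t}(g)=\EE_\tau f_{s,t}(g)$. Equation \eqref{eq:sol} can be written as
$$m(t)=\e^{-(t-s)}m(s)+\int_0^{t-s}\e^{-r}\,\Theta(m(t-r))\dd r .$$
Iterating it at the nodes that are not hubs, and using bounded convergence, gives
\begin{equation}\label{eq:rep}
\Psi_{s,t}(m(s))=m(t).
\end{equation}
Let $\pi(T)=\max_i\e^{-T}T^i/i!$ and $\vartheta(T)=\sqrt{\pi(T)}+\sqrt2\,\e^{-T}$. Both tend to zero as $T\to\infty$.

\begin{lemma}[Decoding from a sample]\label{lem:decode}
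For all $T_1,\beta>0$ there is $R$, independent of $\mu\in\mathfrak M$ and of the rule, with the following property. For every solution $m$ on an interval $[s,s']$ of length at most $T_1$, there is a coloring $b$ with $H(b)\le\beta$ such that, for every $\mc P$-valued $g$ with sample $x$ and every $t\in[s,s']$,
\begin{align}
\big\|\Psi_{s,t}(g)-\EE[\Psi_{s,t}(g)\mid\mc F^b\vee\mc F^x_-]\big\|_2&\le\vartheta(t-s)+\beta,\label{eq:dec1}\\
W(\Psi_{s,t}(g))&\le\rho(W(g))+\vartheta(t-s)+2\beta.\label{eq:dec2}
\end{align}
\end{lemma}

\begin{proof}
{\em Ordinary leaves.} Condition on the tree without its noise. The $x_u$ are independent with means $g_u$, so $\Psi_{s,t}(x)$ has mean $\Psi_{s,t}(g)$. For fixed $\tau$, let $f_{s,t}(x)=\sum_Cf_C$ be the orthogonal (Hoeffding) decomposition in the variables $x_u$, indexed by finite sets $C$ of nodes. We have $f_C=0$ unless $C\subset A$. A node of depth $i$ belongs to $A$ only if the Poisson process formed by the $\tau$'s along its branch has exactly $i$ points in an interval of length $t-s$. By the Cauchy--Schwarz inequality,
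$$\EE_x|\Psi_{s,t}(x)-\Psi_{s,t}(g)|^2=\sum_{C\ne\emptyset}\EE_x|\EE_\tau f_C|^2\le\sum_{C\ne\emptyset}\PP_\tau(C\subset A)\,\EE_{\tau,x}|f_C|^2\le\pi(t-s).$$

{\em Hub leaves.} With the remaining noise coordinates, build at each hub $u$ a family of $\lceil\beta^{-2}\rceil$ independent $\mc X$-valued paths on $[s,s']$. Each starts with law $m_u(s)$ and, at the rings $r$ of a Poisson clock of rate one, is redrawn from $\Theta(m(r))_u$. By \eqref{eq:sol}, its mean at time $r$ is $m_u(r)$.

Let $b$ record the words of states of these paths if the root is a hub, and be blank otherwise. Then
$$H(b)\le H(\mathbf 1_{\{\kappa_o\notin\mc K_R\}})+C(T_1,\beta,|\mc X|)\,\PP(\kappa_o\notin\mc K_R),$$
which is at most $\beta$ for large $R$. Recompute $\Psi_{s,t}(x)$ with the $i$-th path in place of $m_u$ at every hub, and average over $i$. Given the tree and $x$, the terms are independent with mean $\Psi_{s,t}(x)$. So the average is within $\beta$ of $\Psi_{s,t}(x)$ in $L^2$, and it is $\mc F^b\vee\mc F^x$-measurable. The root is an ordinary leaf with probability at most $\e^{-(t-s)}$. Replacing $x_o$ by a fixed state thus costs at most $\sqrt2\,\e^{-(t-s)}$. This proves \eqref{eq:dec1}.

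For any coloring $\xi$, the chain rule gives $h(\xi,x,b)\le h(\xi)+H(x\mid\mc F^\xi)+H(b)$. Take $\xi$ nearly optimal for $W(g)$, and use \eqref{eq:sample} and \eqref{eq:dec1} to obtain \eqref{eq:dec2}.
\end{proof}

\begin{lemma}[Recurrent solutions]\label{lem:rec}
Let $\mu\in\mathfrak M$, and let $\bar m$ be a solution on $[0,\infty)$. If $\bar m(t_j)\wto\bar m(0)$ for some $t_j\to\infty$, then $W(\bar m(0))=0$.
\end{lemma}

\begin{proof}
Fix $\beta>0$. By Mazur's lemma, $\bar m(0)$ is within $\beta$ in $L^2$ of a finite convex combination of functions $\bar m(t_j)$ with $\vartheta(t_j)\le\beta$. Apply Lemma \ref{lem:decode} with $g=\bar m(0)$ and $T_1$ the largest of these times. By \eqref{eq:rep} and \eqref{eq:dec1}, $\bar m(0)$ is within $3\beta$ of an $\mc F^b\vee\mc F^x_-$-measurable function, where $x$ is its own sample. By \eqref{eq:sample},
$$h(b,x)\le H(b)+H(x\mid\mc F^b\vee\mc F_-^x)\le\beta+\rho(3\beta).$$
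Hence $W(\bar m(0))\le4\beta+\rho(3\beta)$, and $\beta$ is arbitrary.
\end{proof}

\subsection{The effect of asynchrony}\label{a:async}

We must pass from a recurrent weak limit of a solution to the solution itself. For this we show that the randomness of the clocks makes the root insensitive to the directions in which the leaves move.

For a path $m:\R\to\mc P$, let $\hat m$ be its lexicographically smallest accumulation point as $t\to-\infty$. This Borel function of the path is invariant under time shifts. Call the path {\em $L$-good at $s$} if
$$|\lambda\cdot(m(s)-\hat m)|\le L\max_{0\le\ell\le L}|\lambda\cdot(m(s)-m(s-\ell))|\qquad\text{for all }\lambda\in\R^{\mc X}.$$
The span of the vectors $m(s)-m(s-\ell)$, $\ell\ge0$, is finite-dimensional, hence closed, so it contains $m(s)-\hat m$. Therefore every path is $L$-good at $s$ for all large $L$.

Suppose that the marks $m$ form a solution on $\R$, and write $N_{s,t}=f_{s,t}(m(s))$. For $u\in A$, let $J_uy$ be the value of the root when the value $m_u(s)$ of the leaf $u$ is replaced by $y\in\R^{\mc X}$. The linear map $J_u$ depends only on the exploration and on the values of the other leaves.

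\begin{lemma}\label{lem:loss}
Given the tree, $N_{s,t}$ is a martingale as $s$ decreases. If $\chi_u$ is the indicator that $m_u$ is $L$-good at $s$, then
$$\EE_\tau\sum_{u\in A}\chi_u\,|J_u(m_u(s)-\hat m_u)|^2\le L^2\e^L\,\EE_\tau|N_{s-L,t}-N_{s,t}|^2 .$$
\end{lemma}

\begin{proof}
Condition on the exploration down to time $s$. The residual clocks of the ordinary leaves are independent exponentials. Continuing down to $s-L$ replaces the values $m_u(s)$, $u\in A$, by independent vectors $Y_u$. By \eqref{eq:rep}, $Y_u$ has mean $m_u(s)$, so multilinearity gives the martingale property.

The conditional expectation of $N_{s-L,t}-N_{s,t}$ given $Y_u$ is $J_u(Y_u-m_u(s))$. These projections are orthogonal, so by Bessel's inequality
$$\sum_{u\in A}\EE|J_u(Y_u-m_u(s))|^2\le\EE|N_{s-L,t}-N_{s,t}|^2 .$$
For $\ell\le L$, the residual clock of $u$ exceeds $\ell$ with probability $\e^{-\ell}$. Given this event, $Y_u$ has mean $m_u(s-\ell)$, again by \eqref{eq:rep}. Hence
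$$\EE|\lambda\cdot(Y_u-m_u(s))|^2\ge\e^{-L}\max_{0\le\ell\le L}|\lambda\cdot(m_u(s)-m_u(s-\ell))|^2 .$$
Apply this to each row $\lambda$ of $J_u$, and use the definition of a good path.
\end{proof}

Let $\theta:\mathfrak M\to\mathfrak M$ be the homeomorphism that replaces each mark $m_u(\cdot)$ by $m_u(1+\cdot)$.

\begin{lemma}\label{lem:key}
Fix a rule, and let $\Pi$ be a $\theta$-invariant probability measure on $\mathfrak M$. Suppose that, for every $\mu$ in its support, $I(\mu)<\infty$ and $m$ is a solution on $\R$. Then the infimum of $W_\mu(m(0))$ over the support is zero.
\end{lemma}

\begin{proof}
{\em Step 1: choice of parameters.} Fix $\beta>0$. Choose an integer $L$ such that
$$\int\mu(m\text{ is not $L$-good at }0)\dd\Pi(\mu)\le\beta^2/4 .$$
Next choose an integer $K\ge4L^2\e^L/\beta^2$ such that $\vartheta\le\beta$ on $[KL,\infty)$. Then take $R$ from Lemma \ref{lem:decode} with $T_1=2KL$.

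Let $\Lambda_\mu(s,t)=\EE|N_{s-L,t}-N_{s,t}|^2$. Martingale increments are orthogonal and $|N_{s,t}|\le1$, so $\sum_{i\ge0}\Lambda_\mu(-iL,0)\le1$. By invariance, $\sum_{i\ge0}\int\Lambda_\mu(0,iL)\dd\Pi\le1$. Hence some $T=iL$ with $K\le i<2K$ satisfies $\int\Lambda_\mu(0,T)\dd\Pi\le1/K$. By Markov's inequality, the two conditions
\begin{equation}\label{eq:good}
\mu(m\text{ is not $L$-good at }s)\le\beta^2,\qquad L^2\e^L\Lambda_\mu(s,s+T)\le\beta^2
\end{equation}
hold at $s=0$ with $\Pi$-probability at least $1/2$. By the ergodic theorem, there is $\mu$ in the support for which they hold on a set $\mc S\subset\N$ of positive density. We fix this $\mu$.

{\em Step 2: a recurrent weak limit.} Let $\mc B$ be the set of all solutions on $\R$ under $\mu$, with the topology of weak $L^2(\mu)$-convergence at each time. Solutions are uniformly Lipschitz in time, and by Lemma \ref{lem:weak} their limits are solutions. So $\mc B$ is compact and metrizable, and the unit time shift acts continuously on it. Take a joint limit point $(\nu,\nu')$, as $r\to\infty$, of
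$$\frac1r\sum_{s=1}^r\delta_{m(s+\cdot)}\qquad\text{and}\qquad\frac1r\sum_{s\in\mc S,\,s\le r}\delta_{m(s+\cdot)} .$$
Then $\nu$ is shift-invariant, $\nu'\le\nu$, and $\nu'\ne0$. By the Poincar\'e recurrence theorem, the support of $\nu'$ contains a recurrent point $\bar m$. Thus there are $s_j\in\mc S$ with $m(s_j)\wto\bar m(0)$, and $W(\bar m(0))=0$ by Lemma \ref{lem:rec}.

{\em Step 3: splitting off the oscillations.} Let $\chi^j$ be the indicator that $m$ is $L$-good at $s_j$. Along a subsequence, $\chi^j\wto\bar\chi$ and $\chi^jm(s_j)\wto\bar\chi g$ for some $\mc P$-valued $g$. Put
$$y^j=\chi^j(m(s_j)-g),\qquad g^j=m(s_j)-y^j=\chi^jg+(1-\chi^j)m(s_j).$$
Then $y^j\wto0$ and $g^j\wto\bar m(0)$. By \eqref{eq:good}, $\|g^j-g\|_2\le\sqrt2\beta$, and so $\|\bar m(0)-g\|_2\le\sqrt2\beta$. It follows that $W(g^j)\le3\beta$. By \eqref{eq:dec2},
\begin{equation}\label{eq:step3}
W(\Psi_{s_j,s_j+T}(g^j))\le\rho(3\beta)+3\beta .
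\end{equation}

{\em Step 4: the oscillations have little effect.} Write $f^j=f_{s_j,s_j+T}$ and fix $\tau$. The expanded nodes, their types, and the two sets of leaves depend only on $\tau$ and the types, not on $j$. For almost every $\tau$ there are finitely many possible outcomes. We restrict expectations to one of them. The value of the root is then a fixed multilinear function of the leaf values, and no leaf is an ancestor of another.

For $C\subset A$, let $F_C$ be the value of the root with $y^j_u$ at the leaves in $C$ and $g^j_u$ at the leaves in $A\setminus C$. Then
$$f^j(m(s_j))-f^j(g^j)=\sum_{C\ne\emptyset}F_C,\qquad\sum_{C\ni u}F_C=J_uy^j_u .$$
If $u\in C\setminus C'$, then $F_C\cdot F_{C'}$ is a finite sum of products over the leaves. In each product, the factor at $u$ is an entry of $y^j\otimes g^j=y^j\otimes g$, which tends weakly to zero. By Lemma \ref{lem:weak}, $\EE[F_C\cdot F_{C'}]\to0$. Therefore
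$$\EE|f^j(m(s_j))-f^j(g^j)|^2=\sum_{C\ne\emptyset}\EE|F_C|^2+o(1)\le\sum_{u\in A}\EE|J_uy_u^j|^2+o(1).$$
Next, $\chi^j(m(s_j)-\hat m)=y^j+\chi^j(g-\hat m)$. Since $\hat m$ does not depend on $j$, we have $y^j\otimes\chi^j(g-\hat m)=y^j\otimes(g-\hat m)\wto0$. Lemma \ref{lem:weak} removes the cross term, so
$$\EE|J_uy^j_u|^2\le\EE\big[\chi^j_u\,|J_u(m_u(s_j)-\hat m_u)|^2\big]+o(1).$$
Combine the last two bounds and sum over the outcomes. The left side is at most $2$, so the total error term may be taken in $[0,2]$. We can thus integrate over $\tau$ by bounded convergence. Jensen's inequality, \eqref{eq:rep}, Lemma \ref{lem:loss} and \eqref{eq:good} give
$$\limsup_j\|m(s_j+T)-\Psi_{s_j,s_j+T}(g^j)\|_2\le\beta .$$
With \eqref{eq:step3}, this yields $W_\mu(m(s_j+T))\le\rho(3\beta)+5\beta$ for large $j$. The law $\theta^{s_j+T}\mu$ belongs to the support of $\Pi$, and $\beta$ is arbitrary.
\end{proof}

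\subsection{Proof of Theorem \ref{thm:dec}}

We first show that, for some integer $T$ and some $c>0$, the bound holds at $t=T$ for all large $n$ and all $c$-scenarios. Otherwise Lemma \ref{lem:red}(b) provides a law $\mu_T$ and a rule for every integer $T$. Along a subsequence the rules converge, and
$$\frac1T\sum_{s=1}^T\delta_{\theta^s\mu_T}$$
converges to a $\theta$-invariant measure $\Pi$ on $\mathfrak M$. Every $\mu$ in its support is a limit of laws $\theta^s\mu_T$ with $s\to\infty$ and $T-s\to\infty$. By lower semicontinuity, $I(\mu)\le\log|\mc X|$. The expected norm of the difference of the two sides of \eqref{eq:sol} is continuous in the law and the rule. So $m$ is a solution on $\R$ under $\mu$, for the limiting rule.

Fix $\beta>0$. By Lemmas \ref{lem:key} and \ref{lem:usc}, there are $s<T$ with $W_{\mu_T}(m(s))<\beta$ and $\vartheta(T-s)\le\beta$. By \eqref{eq:rep} and \eqref{eq:dec2}, $W_{\mu_T}(m(T))\le\rho(\beta)+3\beta$. The law $\mu_T$ satisfies \eqref{eq:ent}, so \eqref{eq:DW} gives
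$$\epsilon\le\Delta(m(T))\le\rho\big(\rho(\beta)+3\beta\big).$$
This is false for small $\beta$, which proves the claim.

Scenarios may depend on the graph, and there are finitely many graphs for each $n$. The claim therefore says that
$$\EE\Big[\sup\PP\big(\Delta_n(Z(T))>\epsilon\mid\mc G\big)\Big]\le\e^{-cn},$$
where the supremum is over $c$-scenarios. For $t\ge T$, given the graph and the history up to time $t-T$, the continuation of a $c$-scenario is again a $c$-scenario. So the bound holds for every $t\ge T$.

Finally, suppose that no $c>0$ works for prescribed starts and all $t\in[0,T]$. Extracting a convergent sequence of times $t_n$, we obtain scenarios with prescribed start that satisfy the hypothesis of Lemma \ref{lem:red}. This contradicts part (a) of that lemma. \qed

\end{document}
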